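# Dynamic Pricing with Many Irrelevant Covariates: A $T^{3/5}$ Barrier for Greedy Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm prices a product for $T$ periods. It knows the expected demand at one incumbent price, but not the price sensitivity. Greedy iterated least squares (GILS) can then become trapped at the incumbent price. Qiang and Bayati (2016) proposed a remedy that they called astrology reports: add irrelevant covariates to the regression, and let the noise in their fitted coefficients do the experimenting. Their logarithmic regret bound is proved under a separation condition that already excludes the trap.

We determine what the remedy achieves when the trap is present. With Gaussian shocks and $m$ independent irrelevant covariates, the worst-case regret of GILS is $\sqrt{mT}+T^{2/3}m^{-1/3}$, up to logarithmic factors, for every $1\le m\le T$. The best choice is therefore about $T^{1/5}$ covariates, and no choice beats $T^{3/5}$, whereas deliberate experimentation achieves $T^{1/2}$. The obstacle is a bias. Prices that respond to fitted noise become correlated with past shocks, so the firm overestimates price sensitivity even though its model is correctly specified.

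**Key words:** dynamic pricing, greedy policies, incomplete learning, irrelevant covariates

## 1. Introduction

Firms that learn demand from sales data are often reluctant to charge prices they believe to be wrong. Many simply refit a regression and charge the price that looks best. This policy, GILS, may stop learning before it finds the optimal price. The standard cure is forced price dispersion. Qiang and Bayati (2016) suggested a more attractive one: keep the greedy policy and include some covariates, even useless ones. Their estimated coefficients are never exactly zero, so prices keep moving.

In this paper we ask how far that idea can be taken. With $m$ irrelevant covariates, the accidental price perturbation in period $t$ has variance of order $m/t$. Optimal policies spend a total variance of order $\sqrt T$ on experiments. It is thus natural to expect that GILS with about $\sqrt T$ covariates is nearly optimal.

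*We show that this is false, and that no number of such covariates makes GILS optimal.* With $\sqrt T$ covariates the worst-case regret has order $T^{3/4}$. A single covariate does better, with $T^{2/3}$. The best exponent is $3/5$. Our upper and lower bounds match, up to logarithmic factors, for all $m$.

The reason is that the accidental perturbations are computed from past demand shocks, which remain in the regression. We identify the resulting bias, including its leading constant. It is proportional to $m$ and pushes prices down. A firm whose incumbent price is too low must then raise its price *through* the incumbent price, where it learns most slowly.

We also obtain bounds for individual instances. If the optimal price lies a small distance of order $d$ above the incumbent price, GILS loses about $m/d^2+1/(md^4)$. This is at least $2/d^3$ for every $m$, while the best policies lose about $1/d^2$.

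### 1.1 Organization of the paper

Section 2 reviews earlier work and Section 3 defines the model. Section 4 states the results, and Section 5 discusses their scope. Appendix A contains the proofs.

## 2. Related Literature

The failure of iterated least squares goes back to Lai and Robbins (1982). In pricing, den Boer and Zwart (2014) and Keskin and Zeevi (2014) repair it by forced dispersion, and the latter obtain regret $O(\sqrt T\log T)$. Keskin and Zeevi (2018) study how an uninformative action traps certainty-equivalent control. Bu, Simchi-Levi and Xu (2022) provide our benchmark. With unlimited data at an incumbent price whose distance $d$ from the optimum is unknown, the optimal regret is $\min(\sqrt T,d^{-2})$ up to logarithmic factors.

The closest paper is Qiang and Bayati (2016), from which we take the model, the policy and the idea of irrelevant covariates. Remark 1 explains how our setting relates to their theorem. Later work on linear demand with covariates includes Nambiar, Simchi-Levi and Wang (2019), Ban and Keskin (2021) and Chai et al. (2024). These papers obtain $\sqrt T$ rates through deliberate experimentation. Nambiar et al. also find a bias in greedy estimation, caused there by misspecification. To our knowledge, the dependence of the regret of GILS on the number of irrelevant covariates has not been determined before.

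For contextual bandits, Kannan et al. (2018) and Bastani, Bayati and Khosravi (2021) show that diverse contexts can replace exploration. Slivkins, Xu and Zuo (2025) characterize when greedy play has sublinear regret in structured bandits. In our problem the useful variation comes from estimation error, and it vanishes as data accumulate.

The bias has statistical precedents. Lai and Wei (1982) give an example in which feedback from past errors makes least squares inconsistent. Khamaru et al. (2021) show that suitably constructed adaptive designs inflate the error in one coefficient by a factor depending on the dimension; see also Lin et al. (2023). The calculation also resembles the many-instruments bias of Nagar (1959). Here the design is the one GILS produces itself, and we follow the bias through to the regret.

## 3. Problem Formulation

### 3.1 Model Setting

In period $t$ the firm observes $x_t\in\mathbb R^m$, chooses $p_t\in[l,u]$ and sees the demand
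$$D_t=a'-b\,(p_t-p_0)+\gamma\cdot x_t+\varepsilon_t .$$
It knows $a'>0$ and $p_0>0$. It also knows that $(b,\gamma)$ lies in
$$\Theta=[b_1,b_2]\times\{\|\gamma\|\le r_{\max}\},\qquad b_1>0,\quad r_{\max}>0.$$
Our $b$ is the negative of the coefficient $\beta$ of Qiang and Bayati. The covariates are irrelevant: the true value is $\gamma=0$.

The shocks are i.i.d. $N(0,\sigma^2)$ with $\sigma>0$. All coordinates of all the $x_t$ are i.i.d. and independent of the shocks. Their density is symmetric, log-concave and compactly supported, with variance one. The uniform density is an example.

Put
$$b_0=\frac{a'}{p_0},\qquad w(b)=\frac{p_0(b_0-b)}{2b},\qquad d=b_0-b .$$
The optimal price is $p_0+w(b)$, which we assume lies in $(l,u)$ for all $b\in[b_1,b_2]$. Thus $d>0$ means that the incumbent price is too low, by an amount of order $d$.

**Assumption 1.** The firm cannot rule out that the incumbent price is optimal: $b_1<b_0<b_2$.

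### 3.2 GILS and the Performance Metric

Let $(\hat b_t,\hat\gamma_t)$ be the least squares estimate after $t\ge m+1$ periods, and let $(\tilde b_t,\tilde\gamma_t)$ be its Euclidean projection onto $\Theta$. Set
$$w_t=w(\tilde b_t),\qquad q_t=\frac{\tilde\gamma_t}{2\tilde b_t}.$$
GILS maximizes estimated revenue, so $p_{t+1}$ is $p_0+w_t+q_t\cdot x_{t+1}$, clipped to $[l,u]$.

**Assumption 2.** The first $m+1$ prices are chosen, possibly at random, without using the demands. They make the vectors $(p_s-p_0,x_s)$, $s\le m+1$, linearly independent almost surely.

Independent uniform prices satisfy this assumption. The expected regret is
$$\Delta_b(T,m)=b\sum_{t=1}^T\mathbb E\,[p_t-p_0-w(b)]^2 .$$
All model data other than $T$, $m$ and $b$ are fixed throughout.

**Remark 1.** The proof of Qiang and Bayati uses the inequality $|w(\tilde b)|\ge\delta_0>0$ for all admissible $\tilde b$. This forces $b_0\notin[b_1,b_2]$. (Their printed sufficient condition appears to have the two endpoints interchanged.) Under that inequality covariates are unnecessary. With $m=0$, every greedy price is at least $\delta_0$ from $p_0$, so the slope has mean squared error $O(1/t)$. Assumption 1 describes the case in which the covariates have work to do.

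## 4. Analysis of the Regret

Write $L=\log T$ and
$$n(d)=\frac m{d^4}+\frac1{m\,d^6}.$$
In the theorems below, $C_0$ is an absolute constant, $T\ge T_0$, and $1\le m\le T$ is arbitrary. The constants $T_0$ and $c>0$ depend only on the fixed model data.

### 4.1 Lower Bound Analysis

The first result says that GILS may need about $n(d)$ periods to make half of a required price increase.

**Theorem 1 (Lower bound on regret).** *Suppose that $0<d\le L^{-C_0}$ and $n(d)\le T$. With probability at least $c$, we have $w_t\le w(b)/2$ in at least $L^{-C_0}n(d)$ of the first $T$ periods. Moreover,*
$$\Delta_b(T,m)\ge L^{-C_0}\Big(\frac m{d^2}+\frac1{m\,d^4}\Big).$$

Here is the heuristic behind the proof. Let $J_t$ be the sum of squared residuals from regressing the price deviations $p_s-p_0$ on the covariates. It measures the information about $b$. Then
$$\hat b_t-b=\frac{B_t-N_t}{J_t},$$
where $N_t$ is the usual martingale term and $B_t$ comes from fitting the covariates. We show that $B_t\approx\sigma^2m/(b_0+b)$ when $m$ is large and prices have stayed near $p_0$.

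Now consider $Y_t=J_t(b_0-\hat b_t)$, which has the sign of $w_t$. Measured in the clock $J$, it behaves like a Brownian motion with drift $d$, shifted down by $B_t$. It can therefore still be negative when $J\approx m/d+1/d^2$.

The clock runs at speed about $(Y_t/J_t)^2+m/t$, which is smallest at $Y_t=0$. Crossing zero takes about
$$\int\frac{dy}{d\,(y^2/J^2+m/t)}\approx\frac Jd\sqrt{\frac tm}$$
periods. Equating this with $t$ gives $t\approx J^2/(md^2)\approx n(d)$. More covariates speed up the clock, but they also postpone the crossing until the estimate is harder to move.

### 4.2 The Lower Bound is Attained

**Theorem 2 (Upper bound on regret).** *For every $b\in[b_1,b_2]$ with $d\ne0$,*
$$\Delta_b(T,m)\le L^{C_0}\Big(\frac m{d^2}+\frac1{m\,d^4}\Big).$$
*If $d<0$ and $m|d|\ge L^{C_0}$, then $\Delta_b(T,m)\le L^{C_0}\,m/|d|$.*

**Remark 2.** The second bound reflects the direction of the bias. With many covariates, a small price increase costs about $m/d^2$ to discover. A price cut of the same size costs at most about $m/|d|$.

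### 4.3 How Many Astrology Reports?

**Theorem 3 (Worst-case regret).** *Let $\Phi(T,m)=\sqrt{mT}+T^{2/3}m^{-1/3}$. Then*
$$L^{-C_0}\,\Phi(T,m)\le\sup_{b\in[b_1,b_2]}\Delta_b(T,m)\le L^{C_0}\,\Phi(T,m).$$
*In particular, the worst-case regret is at least $L^{-C_0}T^{3/5}$ for every $m$. The choice $m=\lceil T^{1/5}\rceil$ attains $T^{3/5}$ up to logarithmic factors.*

| Number of covariates | $1$ | $T^{1/5}$ | $T^{1/3}$ | $T^{1/2}$ |
|---|---|---|---|---|
| Worst-case regret, up to logarithms | $T^{2/3}$ | $T^{3/5}$ | $T^{2/3}$ | $T^{3/4}$ |

**Remark 3.** The value $\gamma=0$ is admissible. So the lower bound also holds for the worst case over all of $\Theta$, where covariates may be relevant.

## 5. Conclusions and Discussion

Irrelevant covariates do give GILS sublinear regret, uniformly in the price sensitivity. They do not replace deliberate experimentation. A gap of $T^{1/10}$ remains even when their number is tuned to the horizon, because the fitted noise that creates price dispersion also creates bias.

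We have not optimized the logarithmic factors. Our results concern Gaussian shocks, i.i.d. covariates and a fixed radius $r_{\max}$. It would be interesting to know whether subtracting an estimate of $B_t$ lets a greedy policy reach the optimal rate.

## Appendix A. Proofs

### A.1 Notation and three lemmas

Constants $c,C>0$ depend only on the fixed data, and $T$ is large. We write $U\lesssim V$ if $U\le L^kV$ for an absolute constant $k$. The symbol $\tilde O(V)$ denotes a term of size $\lesssim V$. We let $\Gamma$ be a further power of $L$, chosen last and sufficiently large. **Powers hidden in $\lesssim$ never depend on $\Gamma$.**

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(T^{-j})$ for every $j$, uniformly in $m$ and $b$. We write $\mathbb E_t$ for expectation given the first $t$ periods.

For a unit vector $y$, the variable $y\cdot x_t$ is sub-Gaussian with a constant parameter. It is also symmetric and log-concave with variance one. Its density is therefore bounded by an absolute constant and is nonincreasing on $[0,\infty)$.

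We remove the clipping of $p_{t+1}$ whenever $\|q_t\|\le1/L$. By the sub-Gaussian bound, the price path is unchanged w.o.p. Modified prices are always $O(\sqrt m)$, so the expected regret changes by $o(1)$. We work with this modified process.

**Least squares identities.** Put $z_t=p_t-p_0$. With sums over $s\le t$, define
$$G_t=\sum x_sx_s^\top,\quad S_t=\sum x_s\varepsilon_s,\quad K_t=\sum x_sz_s,\quad A_t=\sum z_s^2,\quad N_t=\sum z_s\varepsilon_s,$$
$$e_t=G_t^{-1}S_t,\qquad k_t=G_t^{-1}K_t,\qquad J_t=A_t-K_t\cdot k_t,\qquad B_t=K_t\cdot e_t .$$
The normal equations give
$$\hat b_t-b=\frac{B_t-N_t}{J_t},\qquad \hat\gamma_t=e_t+(\hat b_t-b)k_t,\qquad Y_t:=J_t(b_0-\hat b_t)=dJ_t+N_t-B_t. \tag{1}$$
For a given $t$, abbreviate $x=x_{t+1}$, $r=z_{t+1}-k_t\cdot x$ and $h=x^\top G_t^{-1}x$. The rank-one update of least squares residuals gives
$$J_{t+1}=J_t+\frac{r^2}{1+h},\qquad Y_{t+1}=Y_t+\frac{r\,(dr+\varepsilon_{t+1}-e_t\cdot x)}{1+h}. \tag{2}$$
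Finally, let
$$g_t=q_t-k_t,\qquad v_t=w_t^2+\|g_t\|^2,\qquad W_t=m+\sum_{m<s<t}w_s^2,\qquad \kappa=\frac d{2b_0}<\frac12 .$$
Always $|w_t|\le C|\hat b_t-b_0|$. Conversely, by Assumption 1,
$$|w_t|\ge c\,|\hat b_t-b_0|\ \text{ if }\hat b_t\in[b_1,b_2],\qquad |w_t|\ge c\ \text{ otherwise.} \tag{3}$$

**A martingale bound.** Let $\xi_{i+1}$ be martingale differences with $\mathbb E_i|\xi_{i+1}|^j\le j!\,\zeta_i^j$ for all $j\ge2$, where the *scale* $\zeta_i$ is known at time $i$. Then w.o.p., for all $s<t\le T$ with $\sum_{s\le i<t}\zeta_i^2\le T^{10}$,
$$\Big|\sum_{s\le i<t}\xi_{i+1}\Big|\lesssim1+\Big(\sum_{s\le i<t}\zeta_i^2\Big)^{1/2}. \tag{4}$$
To see this, fix $s$ and a dyadic $V\ge1$, and stop before $\sum\zeta_i^2$ exceeds $V$. For $\alpha=\pm1/(2\sqrt V)$ we have $\mathbb E_ie^{\alpha\xi_{i+1}}\le e^{2\alpha^2\zeta_i^2}$. Hence the stopped sum exceeds $2L^2\sqrt V$ in absolute value with probability $O(e^{-L^2})$. A union bound gives (4). For a centered product of two sub-Gaussian variables, the scale may be taken to be $C$ times the product of their parameters.

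We use the next three lemmas to prove the theorems, and prove the lemmas in Section A.5.

**Lemma 1 (Basic estimates).** *There is a deterministic $t_0$ with $mL^3\le t_0\lesssim m$ such that the following hold w.o.p. for all $t_0\le t\le T$.*

*(a) We have $\max_{s\le t}|z_s|\le C$ and $|z_t|\lesssim|w_{t-1}|+\|q_{t-1}\|$. Also $\|S_t\|^2=\sigma^2mt+\tilde O(t\sqrt m)$.*

*(b) Each of $\|G_t/t-I\|$, $\|e_t\|$ and $\|k_t\|$ is $\lesssim\sqrt{m/t}$ and at most $1/2$. In particular $v_t\le C$.*

*(c) We have $W_t+\sum_{t_0\le s<t}v_s\lesssim m+J_t$. Also $0\le A_t-J_t\lesssim m$, $\ |N_t|\lesssim\sqrt{m+J_t}$, and*
$$|\hat b_t-b|\lesssim m/J_t+J_t^{-1/2}.$$

*(d) Call $s$ **ordinary** if $s\ge t_0$ and $|\hat b_s-b|\le b_2$. All but $\tilde O(m)$ periods $s\le t$ are ordinary, and $\sum_{m<s\le t}\|q_s\|^2\lesssim m$. If $t$ is ordinary, then $z_{t+1}=w_t+q_t\cdot x_{t+1}$, $\ \|q_t\|\lesssim\sqrt{m/t}$, and*
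$$q_t=\frac{e_t}{2b_0}+\kappa k_t+\tilde O\big(|w_t|\sqrt{m/t}\big), \tag{5}$$
*where the error has norm at most $|w_t|$.*

**Lemma 2 (The bias).** *Let $\bar B=\sigma^2m/(b_0+b)$ and $\eta_t=\sqrt m+m\sqrt{W_t/t}$. W.o.p., for all $t_0\le t\le T$,*
$$|B_t-\bar B|\lesssim\eta_t,\qquad\text{and, if $t$ is ordinary,}\qquad t\,|g_t\cdot e_t|\lesssim\eta_t+m|w_t| .$$

Let $\mathcal G_t$ be the event that the conclusions of both lemmas hold up to time $t$. It is determined by the first $t$ periods. Put
$$\lambda=\frac{2d}{\sigma^2},\qquad \varsigma=\frac{\sigma|r|}{1+h},\qquad \nu=\frac{d\,r^2h}{(1+h)^2}-\frac{r\,(e_t\cdot x)}{1+h}.$$

**Lemma 3 (One step).** *Let $F$ have a bounded, 1-Lipschitz derivative, and let $\varphi=F''+\lambda F'$. With $X$ an independent standard Brownian motion, set*
$$\Psi_t=\mathbb E_t\int_0^{\varsigma^2}\varphi\big(Y_t+\nu+\lambda y/2+X(y)\big)\,dy .$$
*On $\mathcal G_t$, for $t_0\le t<T$,*
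$$\big|\mathbb E_tF(Y_{t+1})-F(Y_t)-\tfrac12\Psi_t\big|\lesssim\|F'\|_\infty\,\mu_t+\frac{m\,v_t}t,$$
*where $\mu_t=(\eta_t+m|w_t|)/t$ if $t$ is ordinary, and $\mu_t=\sqrt{m/t}$ otherwise.*

### A.2 Proof of Theorem 1

Assume $0<d\le\Gamma^{-3}$. Define
$$c_0=\frac{\sigma^2}{8b_0},\qquad J_*=\frac{c_0m}d+\frac1{d^2},\qquad n=\lfloor n(d)/\Gamma^2\rfloor .$$
Then $n$ is within constant factors of $J_*^2/(\Gamma^2md^2)$, and $\bar B\ge4c_0m$. Let $\tau$ be the first $t\ge t_0$ with $J_t\ge J_*$.

**Step 1: estimates after $\tau$.** Work on $\mathcal G_t\cap\{\tau\le t\}$. Let $\tau'$ be the first time that $J$ reaches $J_*/2$. Since $J_{t_0}\le Ct_0$ and $J_*\ge c_0\Gamma^3m$, we have $\tau'>t_0$. By Lemma 1(a,c),
$$J_*\le J_\tau\le A_\tau\le J_*+\tilde O(m)\le2J_*, \tag{6}$$
and likewise $A_{\tau'}\le J_*/2+\tilde O(m)$.

From $\tau'$ on, Lemma 1(c) gives $|\hat b_s-b|\lesssim d$. These periods are therefore ordinary and have $|w_s|\lesssim d$. It follows that
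$$J_*/4\le A_\tau-A_{\tau'}\lesssim d^2\tau+m,$$
so $J_*\lesssim d^2\tau$. Consequently $W_t\lesssim J_*+d^2t\lesssim d^2t$, and
$$\eta_t\lesssim\sqrt m+md,\qquad \mu_t\lesssim(\sqrt m+md)/t. \tag{7}$$

**Step 2: the crossing is still ahead at time $\tau$.** By (1), (6), (7) and Lemma 2,
$$Y_\tau\le N_\tau+\frac1d-3c_0m+\tilde O(\sqrt m+md)\le N_\tau+\frac2d .$$
The last step uses $\tilde O(\sqrt m)\le c_0m+\tilde O(1)$ and $d\le\Gamma^{-3}$.

We may construct the process so that $N_t=\sigma X_0(A_t)$ for a standard Brownian motion $X_0$. Take $X_0$ independent of the covariates and the initial randomization, and set
$$\varepsilon_{t+1}=\sigma\,[X_0(A_t+z_{t+1}^2)-X_0(A_t)]/z_{t+1}.$$
If $z_{t+1}=0$, use a fresh normal variable. By the strong Markov property the shocks have the correct law.

By scaling, the event
$$\{\sigma X_0(y)\le-2\sqrt{J_*}\text{ for all }y\in[J_*,2J_*]\}$$
has a positive probability depending only on $\sigma$. Since $\sqrt{J_*}\ge1/d$, we obtain
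$$\mathbb P\big(\tau\ge n\ \text{ or }\ Y_\tau\le0\big)\ge c. \tag{8}$$

**Step 3: the crossing is slow.** Let $\rho=\Gamma md$ and $y_*=dJ_*/2$. Then $y_*\ge2\rho$ and $\lambda y_*\ge\sigma^{-2}$. Define $F(y)=0$ for $y\le0$, and
$$F'(y)=\int_0^{\min(y,\rho)}e^{-\lambda(y-s)}\,ds\qquad(y>0).$$
This $F$ is nondecreasing, $|F''|\le1$, and $\varphi=\mathbf 1_{[0,\rho]}$. Moreover,
$$F(y_*)=\int_0^\rho\frac{1-e^{-\lambda(y_*-s)}}\lambda\,ds\ge c\,\Gamma m,\qquad \|F'\|_\infty\le\min(\rho,\lambda^{-1})\le C\min\big(\sqrt{\Gamma m},\,d^{-1}\big).$$

We claim that on $\mathcal G_t\cap\{\tau\le t\}$,
$$\Psi_t\le C\|g_t\|^2+C\rho^2/J_*^2+1/T. \tag{9}$$
Here $r=w_t+g_t\cdot x$, so $\Psi_t\le\sigma^2v_t$. Also $|w_t|\le C|Y_t|/J_*$. This proves (9) if $|w_t|\le\|g_t\|$ or $|Y_t|\le2\rho$.

In the remaining case, the distance from $Y_t$ to $[0,\rho]$ is at least $|Y_t|/2\ge cJ_*\sqrt{v_t}$. By sub-Gaussian tails,
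$$|\nu|+\lambda\varsigma^2+\sup_{y\le\varsigma^2}|X(y)|\lesssim\sqrt{v_t}$$
with overwhelming conditional probability. Since $J_*\ge\Gamma^6$, the integrand of $\Psi_t$ vanishes on that event. Cauchy–Schwarz then gives $\Psi_t\le1/T$, which proves (9).

On $\{\tau<n,\ Y_\tau\le0\}$, sum Lemma 3 from time $\tau$. Stop at $n$, or when $Y_t\ge y_*$, or when $\mathcal G_t$ fails, whichever comes first. We have $\sum\|g_t\|^2\lesssim m$ and $\sum mv_t/t\lesssim m$, and also $n\rho^2/J_*^2\le Cm$. By (7) and (9), the expected final value of $F$ is
$$\lesssim m+\|F'\|_\infty(\sqrt m+md)\lesssim m\sqrt\Gamma .$$
Markov's inequality yields
$$\mathbb P\Big(\mathcal G_T,\ \tau<n,\ Y_\tau\le0,\ \max_{\tau\le t\le n}Y_t\ge y_*\Big)\lesssim\Gamma^{-1/2}. \tag{10}$$

**Step 4: counting periods.** By (8) and (10), with probability at least $c$ the event $\mathcal G_T$ holds and $Y_t<y_*$ whenever $\tau\le t<n$. For such $t$ we have $\hat b_t\ge b_0-d/2$, and hence $w_t\le w(b)/2$.

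Before $\min(\tau,n)$, Lemma 1(c) shows that the number of periods with $w_t>w(b)/2$ is
$$\lesssim J_*/d^2\le C\,n\,\Gamma^2m/J_*\le Cn/\Gamma .$$
The number of non-ordinary periods obeys the same bound. So at least $n/2$ ordinary periods $t<n$ have $w_t\le w(b)/2$. Each contributes conditional expected regret at least $b\,w(b)^2/4\ge cd^2$. Both assertions follow once $C_0$ is large enough. ∎

### A.3 Proof of Theorem 2

Clipping cannot increase the distance to the optimal price. By Lemma 1(d),
$$\Delta_b(T,m)\lesssim m+\mathbb E\sum_{m<t<T}(w_t-w(b))^2. \tag{11}$$
If $t_0>T$, the regret is $\lesssim m$ and there is nothing to prove. Otherwise define
$$J^*=\Gamma\Big(\frac m{|d|}+\frac1{d^2}\Big),\qquad n=\Big\lceil\frac{\Gamma J^{*2}}{md^2}\Big\rceil\le C\Gamma^3n(d).$$
Then
$$J^*\ge c\,\Gamma m,\qquad J^*/n\le|d|^3/\Gamma^2, \tag{12}$$
and in particular $n\ge2t_0$. Let $\tau^*$ be the first $t\ge t_0$ with $J_t\ge J^*$.

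**Step 1: reduction to $\tau^*$.** Work on $\mathcal G_T$. For $t\ge\tau^*$, Lemma 1(c) gives $|\hat b_t-b|\le|d|/2$, so $|w_t|\ge c|d|$. Applying Lemma 1(c) again gives $J_t\gtrsim J^*+d^2(t-\tau^*)$. Hence
$$\sum_{\tau^*\le t<T}(w_t-w(b))^2\lesssim\Big(\frac{m^2}{J^*}+1\Big)\sum_{\tau^*\le t<T}\frac1{J_t}\lesssim\frac m{|d|}+\frac1{d^2}.$$
Before $\tau^*$ the sum of the $w_t^2$ is $\lesssim J^*$. Therefore
$$\sum_{m<t<T}(w_t-w(b))^2\lesssim J^*+d^2\min(\tau^*,T). \tag{13}$$
For the first assertion, it suffices to show that $\tau^*\le n$ w.o.p. whenever $n\le T$. We use the following lemma, which is proved at the end of this section.

**Lemma 4 (Dispersion).** *There is an absolute constant $k$, independent of $\Gamma$, with the following property. Call $t\in[n/2,n)$ **active** if it is ordinary and $v_t\ge L^{-k}m/n$. If $n\le T$, then w.o.p. either $\tau^*\le n$ or there are at least $cn$ active periods.*

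**Step 2: few active periods precede $\tau^*$.** Let $\rho=m|d|/\sqrt\Gamma$, so that $\rho^2/J^{*2}$ is within constant factors of $m/n$. Let $\varphi(y)=\rho^2/(y^2+\rho^2)$ and
$$F'(y)=\begin{cases}\displaystyle\int_{-\infty}^ye^{-\lambda(y-s)}\varphi(s)\,ds,&d>0,\\[2mm] \displaystyle-\int_y^\infty e^{-\lambda(y-s)}\varphi(s)\,ds,&d<0.\end{cases}$$
Then $F''+\lambda F'=\varphi$ and $|F''|\le1$. Also,
$$\sup F-\inf F=\frac{\pi\rho}{|\lambda|}\le\frac{Cm}{\sqrt\Gamma},\qquad \|F'\|_\infty\le\min\Big(\pi\rho,\frac1{|\lambda|}\Big)\le C\min\Big(\frac{\sqrt m}{\Gamma^{1/4}},\frac1{|d|}\Big).$$

Let $\bar\tau$ be the minimum of $n$, $\tau^*$ and the first time at which $\mathcal G_t$ fails. Consider an active $t<\bar\tau$. With conditional probability at least $c$, we have $cv_t\le r^2\le Cv_t$ and $|e_t\cdot x|\le C$. This follows from the Paley–Zygmund and Markov inequalities. On that event $\varsigma^2$ is comparable to $v_t$, and $|\nu|+|\lambda|\varsigma^2\le C\sqrt{v_t}$. Thus
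$$\Psi_t\ge\frac{c\,v_t\,\rho^2}{Y_t^2+\rho^2+v_t}.$$
By (1), (12) and Lemma 1(c), $|Y_t|\le CJ^*$. Both cases of (3) therefore give $|Y_t|\le CJ^*|w_t|$. Since $t$ is active, $\rho^2\lesssim J^{*2}v_t$. It follows that
$$\Psi_t\gtrsim\rho^2/J^{*2}\gtrsim m/n .$$
In every other period $\Psi_t\ge0$.

Next we sum the errors in Lemma 3 over $n/2\le t<\bar\tau$. Lemma 1(c,d), Cauchy–Schwarz and (12) give
$$\sum\mu_t\lesssim\sqrt m+m\sqrt{J^*/n}\lesssim\sqrt m+\frac{m|d|}\Gamma,\qquad \sum\frac{mv_t}t\lesssim\frac{mJ^*}n\lesssim\frac m{\Gamma^2}.$$
The total error and the oscillation of $F$ are therefore both $\lesssim m\Gamma^{-1/4}$.

By optional stopping, there is a deterministic integer $H\lesssim n\Gamma^{-1/4}$ with the following property. From any stopping time at or after $n/2$, the conditional expected number of remaining active periods before $\bar\tau$ is at most $H$.

We now apply Markov's inequality repeatedly, as in Khas'minskii's lemma. The probability of at least $2jH$ active periods before $\bar\tau$ is at most $2^{-j}$. Take $j=\lceil L^2\rceil$. Then w.o.p. there are $o(n)$ such periods, so Lemma 4 gives $\tau^*\le n$ w.o.p. With (11) and (13), this proves the first assertion.

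**Step 3: the case $d<0$ and $m|d|\ge\Gamma$.** Work on $\mathcal G_T$, and let $\Gamma J^*\le t<\min(\tau^*,T)$. Then $W_t/t\lesssim1/\Gamma$ and $m\ge c\Gamma$, so Lemma 2 gives $B_t\ge\bar B/2$. Also,
$$N_t\le\tilde O\big(\sqrt{m+J_t}\big)\le\frac{|d|J_t}2+\tilde O\Big(\sqrt m+\frac1{|d|}\Big)\le\frac{|d|J_t}2+\frac{\bar B}2 .$$
By (1), $Y_t\le-|d|J_t/2$, and so $|w_t|\ge c|d|$. Since $W_t\lesssim J^*$, we obtain $\min(\tau^*,T)\lesssim\Gamma J^*+J^*/d^2$. Now (11) and (13) bound the regret by $\tilde O(\Gamma^2m/|d|)$. ∎

#### A.3.1 Proof of Lemma 4

Let $\ell=\lfloor n/\Lambda\rfloor$, where $\Lambda\ge L^2$ is a power of $L$ fixed before $\Gamma$. Consider times $t$ with $n/2\le t<n-\ell$.

The variable $\|S_{t+\ell}-S_t\|^2$ has mean $\sigma^2m\ell$ and second moment at most $Cm^2\ell^2$. By Paley–Zygmund, it exceeds $\sigma^2m\ell/2$ with probability at least $c$. These variables are independent within each residue class modulo $\ell$, and each class has at least $\Lambda/3$ members. By Chernoff's bound, w.o.p. at least $cn$ of them exceed $\sigma^2m\ell/2$.

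Clipping is 1-Lipschitz, so the conditional variance of $z_{s+1}$ is at most $\|q_s\|^2$. Hence
$$\|\mathbb E_s[z_{s+1}x_{s+1}]\|\le\|q_s\|. \tag{14}$$
Apply (4) to each coordinate of $K$, with scale $C(|w_s|+\|q_s\|)$. On $\mathcal G_T\cap\{\tau^*>n\}$ this gives, w.o.p.,
$$\|K_{t+\ell}-K_t\|\lesssim\ell\sqrt{m/n}+m+\sqrt{mJ^*}\lesssim\sqrt{m\ell}\,\Big(\Lambda^{-1/2}+\frac{\sqrt\Lambda}\Gamma\Big).$$
Choosing first $\Lambda$ and then $\Gamma$ makes the left side $o(\sqrt{m\ell})$.

Set $V_t=S_t/(2b_0)-(1-\kappa)K_t$. We have shown that $\|V_{t+\ell}-V_t\|\ge c\sqrt{m\ell}$ for at least $cn$ values of $t$. So $\|V_t\|\ge c\sqrt{m\ell}$ for at least $cn$ periods in $[n/2,n)$, with a smaller $c$. Only $\tilde O(m)=o(n)$ of these are not ordinary. For the others, (5) gives
$$\|V_t\|\le\|G_t\|\,(\|g_t\|+|w_t|)\le3n\sqrt{v_t}.$$
Thus $v_t\ge cm/(n\Lambda)$ in those periods. ∎

### A.4 Proof of Theorem 3

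Define $d_T>0$ by $n(d_T)=T$. Then $d_T\le2$, and $d_T$ is within constant factors of $(m/T)^{1/4}+(mT)^{-1/6}$. Hence
$$d_T^2\,T=\frac m{d_T^2}+\frac1{m\,d_T^4}$$
is within constant factors of $\Phi(T,m)$.

*Lower bound.* If $d_T$ is small enough for Theorem 1, apply that theorem with $b=b_0-d_T$. Otherwise $m\gtrsim T$. By Assumption 2, the first $m$ prices have the same law under $b_1$ and $b_2$. They therefore cost at least $cm\gtrsim\Phi(T,m)$ under one of these two slopes.

*Upper bound.* Theorem 2 covers $|d|\ge d_T$. For $|d|<d_T$, let $\tau^*$ be the first $t\ge t_0$ with $J_t\ge m/d_T+1/d_T^2$. This threshold is at most $Cd_T^2T$, because $d_T^2T\ge\max(m/d_T^2,\,2/d_T^3)$. By Lemma 1(c), the periods before $\tau^*$ contribute $\lesssim d_T^2T$ to (11). From $\tau^*$ on we have $|\hat b_t-b|\lesssim d_T$, so the later periods also contribute $\lesssim d_T^2T$.

Finally, the two terms of $\Phi$ are monotone in $m$ in opposite directions, and both equal $T^{3/5}$ at $m=T^{1/5}$. Enlarging $C_0$ completes the proof. ∎

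### A.5 Proofs of Lemmas 1–3

#### A.5.1 Proof of Lemma 1

Let $t_1=\lceil mL^3\rceil$. All estimates below hold w.o.p. for $t_1\le t\le T$.

*Standard concentration.* The bounds on $z_t$ follow from the sub-Gaussian property and $p_0\in[l,u]$.

The matrix Bernstein inequality (Tropp 2012) applies to $G_t-tI$, with summands of norm at most $Cm$ and variance at most $Cmt$. It gives $\|G_t/t-I\|\le CL\sqrt{m/t}\le1/2$. Hence $h\le Cm/t\le1$.

Given the covariates, $S_t\sim N(0,\sigma^2G_t)$. By Laurent and Massart (2000, Lemma 1), with probability at least $1-2e^{-L^2}$,
$$\big|\|S_t\|^2-\sigma^2\operatorname{tr}G_t\big|\le2\sigma^2\big(L\|G_t\|_F+L^2\|G_t\|\big).$$
Hoeffding's inequality gives $\operatorname{tr}G_t=mt+\tilde O(\sqrt{mt})$. This proves (a) and $\|e_t\|\lesssim\sqrt{m/t}$. Also $k_t^\top G_tk_t\le A_t\le Ct$, so $\|k_t\|\le C$ and $v_t\le C$.

*Growth of $J$.* Choose a constant $\omega>0$ such that no clipping occurs on $E=\{|q_t\cdot x|\le\omega\}$. The event $E$ is symmetric in $x$. It has conditional probability at least $c$, because $q_t\cdot x$ is symmetric and unimodal with bounded variance. Using symmetry and the bounded density of $g_t\cdot x/\|g_t\|$, we get
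$$\mathbb E_t\big[(w_t+g_t\cdot x)^2\mathbf 1_E\big]=w_t^2\,\mathbb P_t(E)+\mathbb E_t\big[(g_t\cdot x)^2\mathbf 1_E\big]\ge cv_t .$$
The variable $(w_t+g_t\cdot x)^2\mathbf 1_E$ is at most $r^2$ and has scale $Cv_t$. Since $v_t\le C$, (2) and (4) give
$$\sum_{t_1\le s<t}v_s\lesssim1+J_t. \tag{15}$$

*A crude bound on the slope.* Let $y_s=(z_s,x_s)$ and $M=I+\sum_{s\le t}y_sy_s^\top$. Theorem 1 of Abbasi-Yadkori, Pál and Szepesvári (2011) states that, with probability at least $1-\delta$, for all $t$,
$$\Big\|\sum_{s\le t}y_s\varepsilon_s\Big\|_{M^{-1}}^2\le\sigma^2\log(\det M/\delta^2).$$
With $\delta=e^{-L^2}$, the right side is $\lesssim m$. Cauchy–Schwarz against the vector $(1,-k_t)$ gives $(N_t-B_t)^2\lesssim m(1+J_t)$. So there is a deterministic $J_0\lesssim m$ such that
$$J_t\ge J_0\quad\Longrightarrow\quad|\hat b_t-b|\le1/L. \tag{16}$$

*Periods with $J_t<J_0$.* We claim that $\|q_t\|\le C(\sqrt{v_t}+\|e_t\|)$. If $\hat b_t\notin[b_1,b_2]$, this follows from (3), since $q_t$ is bounded. Otherwise put $\theta=(\hat b_t-b)/(2\hat b_t)\in[-C,1/2]$. By (1),
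$$q_t=\chi\,\Big[\frac{e_t}{2\hat b_t}+\theta\,(q_t-g_t)\Big],$$
where $\chi\in(0,1]$ is the projection factor. Solving for $q_t$ proves the claim.

By (15), the sum of $\|q_t\|^2$ over periods with $J_t<J_0$ is therefore $\lesssim m$. By (3) and (15), only $\tilde O(m)$ of these periods have $\hat b_t\notin[b_1,b_2]$.

*The size of $K_t$.* We have $\|K_{t_1}\|\le Ct_1\lesssim\sqrt{mt}$. By (4), applied to each coordinate, the martingale part of $K_t-K_{t_1}$ has norm $\lesssim\sqrt{mt}$.

The drift is controlled by (14). Periods with $J_s<J_0$ contribute $\lesssim\sqrt{mt}$, by Cauchy–Schwarz. In the other periods, (1) and (16) give $\|q_s\|\le C\|e_s\|+C\|K_s\|/(Ls)$. Thus
$$\|K_t\|\le\tilde O(\sqrt{mt})+\frac CL\sum_{t_1\le s<t}\frac{\|K_s\|}s .$$
Induction on $t$ gives $\|K_t\|\lesssim\sqrt{mt}$.

*Conclusion.* It follows that $\|k_t\|\lesssim\sqrt{m/t}$, $\ A_t-J_t\lesssim m$ and $|B_t|\lesssim m$. Applying (4) with $z_{s+1}$ revealed before $\varepsilon_{s+1}$ gives $|N_t|\lesssim1+\sqrt{A_t}$. With (1) and (15), this proves (c).

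If $|\hat b_t-b|>b_2$, then $J_t<J_0$ and $\hat b_t\notin[b_1,b_2]$. There are $\tilde O(m)$ such periods. In all others, $\|\hat\gamma_t\|\lesssim\sqrt{m/t}$.

Take $t_0$ to be $m$ times a sufficiently large power of $L$. Then (b) holds. In ordinary periods $\hat\gamma_t$ is not projected and $\|q_t\|\le1/L$, so there is no clipping.

It remains to prove (5). If $\hat b_t\in[b_1,b_2]$, then $q_t=[e_t+(\hat b_t-b)k_t]/(2\hat b_t)$. By (3), replacing $\hat b_t$ with $b_0$ changes this by at most $C|w_t|(\|e_t\|+\|k_t\|)$. In the other ordinary periods $|w_t|\ge c$, and the same error bound is immediate. Our choice of $t_0$ makes the error at most $|w_t|$. ∎

#### A.5.2 Proof of Lemma 2

Let $Q_t=K_t\cdot S_t$. By Lemma 1(a,b) and $W_t\ge m$:

- $B_t=k_t\cdot S_t$ and $t\,k_t\cdot e_t$ both equal $Q_t/t+\tilde O(\eta_t)$;
- $e_t\cdot S_t$ and $t\|e_t\|^2$ both equal $\sigma^2m+\tilde O(\eta_t)$.

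Writing $x,z,\varepsilon$ for the values in period $s+1$, we have
$$Q_{s+1}-Q_s=z\,x\cdot S_s+\varepsilon\,x\cdot K_s+z\varepsilon\|x\|^2 .$$
The centered increment has scale $C[\|S_s\|+\|K_s\|+m(|w_s|+\|q_s\|)]$. By (4), the centered increments up to time $t$ sum to $\tilde O(t\sqrt m+m\sqrt{W_t})$.

In an ordinary period, (5) shows that the conditional mean is
$$q_s\cdot S_s=\frac{\sigma^2m}{2b_0}+\kappa\,\frac{Q_s}s+\tilde O(\eta_s+m|w_s|).$$
In the $\tilde O(m)$ other periods, the same expression is accurate to $\tilde O(\sqrt{mt})$, by (14). By Cauchy–Schwarz, all these errors sum to $\tilde O(t\sqrt m+m\sqrt{tW_t})=\tilde O(t\eta_t)$.

Note that
$$(1-\kappa)\bar B=\frac{\sigma^2m}{2b_0}. \tag{17}$$
Put $R_t=Q_t-\bar Bt$ and $Z_t=\sum_{t_0\le s<t}R_s/s$. Since $|R_{t_0}|\lesssim m^2\le t\eta_t$, we obtain
$$R_t=\kappa Z_t+\tilde O(t\eta_t),\qquad Z_{t+1}=(1+\kappa/t)Z_t+\tilde O(\eta_t).$$
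Because $0\le1+\kappa/s\le1+1/(2s)$ for $s\ge t_0$, iterating gives
$$|Z_t|\lesssim\sum_{t_0\le s<t}\eta_s\sqrt{t/s}\lesssim t\eta_t .$$
Hence $Q_t/t=\bar B+\tilde O(\eta_t)$, which proves the first assertion.

For ordinary $t$, (5) now gives
$$t\,g_t\cdot e_t=\frac{\sigma^2m}{2b_0}-(1-\kappa)\bar B+\tilde O(\eta_t+m|w_t|).$$
The two leading terms cancel by (17). ∎

#### A.5.3 Proof of Lemma 3

Condition on the past and on $x$. By (2), $Y_{t+1}$ has the law of $Y_t+\nu+\lambda\varsigma^2/2+X(\varsigma^2)$. Itô's formula, which applies because $F'$ is Lipschitz, gives
$$\mathbb E_tF(Y_{t+1})=\mathbb E_tF(Y_t+\nu)+\tfrac12\Psi_t .$$
By Taylor's theorem,
$$|\mathbb E_tF(Y_t+\nu)-F(Y_t)|\le\|F'\|_\infty|\mathbb E_t\nu|+\tfrac12\mathbb E_t\nu^2 .$$

We have $\mathbb E_tr^4\le Cv_t^2$. In an ordinary period this holds because $r=w_t+g_t\cdot x$. In any other period it holds because $v_t\ge c$, by (3). Since $h\le Cm/t$ and $\|e_t\|^2\lesssim m/t$, we get $\mathbb E_t\nu^2\lesssim mv_t/t$. In particular $|\mathbb E_t\nu|\lesssim\sqrt{m/t}$.

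In an ordinary period, $\mathbb E_t[r\,(e_t\cdot x)]=g_t\cdot e_t$. Therefore
$$|\mathbb E_t\nu+g_t\cdot e_t|\le C\,\frac mt\sqrt{v_t}\lesssim\frac mt\Big(|w_t|+\sqrt{m/t}\Big).$$
Lemma 2 now gives $|\mathbb E_t\nu|\lesssim\mu_t$. ∎

## References

Abbasi-Yadkori, Y., D. Pál, C. Szepesvári. 2011. Improved algorithms for linear stochastic bandits. *Advances in Neural Information Processing Systems* 24.

Ban, G.-Y., N. B. Keskin. 2021. Personalized dynamic pricing with machine learning: High-dimensional features and heterogeneous elasticity. *Management Science* 67(9).

Bastani, H., M. Bayati, K. Khosravi. 2021. Mostly exploration-free algorithms for contextual bandits. *Management Science* 67(3).

Bu, J., D. Simchi-Levi, Y. Xu. 2022. Online pricing with offline data: Phase transition and inverse square law. *Management Science* 68(12). arXiv:1910.08693.

Chai, J., Y. Duan, J. Fan, K. Wang. 2024. Localized exploration in contextual dynamic pricing achieves dimension-free regret. arXiv:2412.19252.

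den Boer, A. V., B. Zwart. 2014. Simultaneously learning and optimizing using controlled variance pricing. *Management Science* 60(3).

Kannan, S., J. Morgenstern, A. Roth, B. Waggoner, Z. S. Wu. 2018. A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. arXiv:1801.03423.

Keskin, N. B., A. Zeevi. 2014. Dynamic pricing with an unknown demand model: Asymptotically optimal semi-myopic policies. *Operations Research* 62(5).

Keskin, N. B., A. Zeevi. 2018. On incomplete learning and certainty-equivalence control. *Operations Research* 66(4).

Khamaru, K., Y. Deshpande, T. Lattimore, L. Mackey, M. J. Wainwright. 2021. Near-optimal inference in adaptive linear regression. arXiv:2107.02266.

Lai, T. L., H. Robbins. 1982. Iterated least squares in multiperiod control. *Advances in Applied Mathematics* 3(1).

Lai, T. L., C. Z. Wei. 1982. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics* 10(1).

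Laurent, B., P. Massart. 2000. Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics* 28(5).

Lin, L., M. Ying, S. Ghosh, K. Khamaru, C.-H. Zhang. 2023. Statistical limits of adaptive linear models: Low-dimensional estimation and inference. arXiv:2310.00532.

Nagar, A. L. 1959. The bias and moment matrix of the general k-class estimators of the parameters in simultaneous equations. *Econometrica* 27(4).

Nambiar, M., D. Simchi-Levi, H. Wang. 2019. Dynamic learning and pricing with model misspecification. *Management Science* 65(11).

Qiang, S., M. Bayati. 2016. Dynamic pricing with demand covariates. arXiv:1604.07463.

Slivkins, A., Y. Xu, S. Zuo. 2025. Greedy algorithm for structured bandits: A sharp characterization of asymptotic success/failure. arXiv:2503.04010.

Tropp, J. A. 2012. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12(4).
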